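# Polynomial-Time Quantile Screening with Outliers and Arbitrary Heteroscedasticity for Regular Sub-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sparse quantile regression when an ε-fraction of the observations, covariates included, is replaced adversarially and the error distribution depends on the covariates in an arbitrary way. Regression depth attains conditional coverage error O(ε) for linear quantile models, but it is hard to compute. Convex M-estimators can incur error of order √ε. We give a polynomial-time method with error O(ε log³(1/ε)). The covariates must be sub-Gaussian and satisfy a small-ball condition, as well-conditioned Gaussian and uniform binary designs do. If they are corrupted, their second-moment matrix must be approximately known. For s active variables out of p, a sample of size min(s², p)/ε² suffices, up to logarithmic factors in n, p, 1/ε and the dynamic range of the problem. The method retains every variable whose omission forces a larger coverage error. For linear quantile models with continuous errors, its estimation error matches a two-point lower bound at each distribution, up to logarithmic factors in ε and in the sparsity. As a corollary, it properly learns halfspaces on the hypercube with error O(ε log³(1/ε)).

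**Keywords:** feature screening; heteroscedasticity; quantile regression; regression depth; robust regression; ultra-high dimensional data

**MSC:** 62J05; 62F35; 68Q32

## 1. Introduction

Feature screening reduces a very large set of covariates to a small one that still contains the relevant variables. It began with marginal methods [1] and was later extended to joint methods that account for correlation [2]. Quantile and expectile regression [3,4] allow the error distribution to vary with the covariates. Wu, Han and Wang [5] asked for a joint screening method that is computable and copes with both heteroscedasticity and outliers in the covariates and the response. They proposed a reweighted expectile criterion and supported it by simulations. Their theory assumes bounded covariates and i.i.d. sub-Gaussian errors, so it leaves open what can be guaranteed when the two difficulties are present.

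If computation is ignored, regression depth [6,7] gives an answer. It uses only the signs of residuals and of linear forms in the covariates. It therefore benefits from precise observations wherever they lie, however noisy the others are. Computing depth is intractable in general [8].

Polynomial-time methods tolerate a constant fraction of outliers in dense and sparse regression [9–13], and some allow errors that depend on the covariates [14]. Their error bounds are proportional to one global noise scale. Under strong heteroscedasticity, such a bound can exceed the error of regression depth by an arbitrarily large factor. Efficient methods that exploit unequal noise levels are developed in [15,16] for other noise models. To our knowledge, no polynomial-time method was known to approach the guarantee of regression depth, without a dimension factor, under both adversarial outliers and arbitrary heteroscedasticity.

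This paper gives such a method, called Sparse Rescaled Quantile Regression (SReQR). We assume sub-Gaussian covariates with a small-ball property, an approximately known second-moment matrix if the covariates are corrupted, and known bounds on the dynamic range. With about min(s², p)/ε² observations, up to logarithmic factors, SReQR has three properties.

1. If some sparse linear quantile has conditional coverage error at most ε, then SReQR has error O(ε log³(1/ε)). The errors need no moments, symmetry or lower bound on their density.
2. It has a sure screening property that is stated without a minimum coefficient size.
3. It covers classification, which [5] proposed as future work. On the hypercube it returns a single halfspace with error O(ε log³(1/ε)). The recent algorithm of [17] has error O(ε log⁵(1/ε)) and returns a decision list.

Several ingredients come from earlier work. Weighting the covariates before applying a Lipschitz loss follows [12], with the semidefinite relaxation used in [9]. Our normalization is related to localization for halfspaces [18], to rescaling methods [19,20] and to the ellipsoid method [21]. Sparse regression with a few small design eigenvalues is studied in [22]. The new step is a dichotomy. Either a rescaled fit is already accurate, or its small residuals shrink a confidence region that has only O(log(1/ε)) long directions.

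Section 2 describes the model and the limits of existing approaches. Section 3 presents SReQR and its guarantees. Section 4 treats two examples, and Section 5 concludes. Proofs are in Appendix A.

## 2. Model and Method

### 2.1. Coverage Error and Regression Depth

Let $(x_i^\circ,y_i^\circ)$, $i\le n$, be i.i.d. copies of $(x,y)\sim P$, where $x\in\mathbb R^p$ and $y\in[-\infty,\infty]$. An adversary inspects this sample and replaces at most $\varepsilon n$ rows arbitrarily. We observe the resulting rows $(x_i,y_i)$.

For a level $\tau\in(0,1)$, the *coverage error* of $\theta\in\mathbb R^p$ is
$$D(\theta)=\mathbb E\,\big|P(y\le x^T\theta\mid x)-\tau\big| .$$
The linear quantile model states that $D(\beta^*)=0$ for some $\beta^*$. It places no other restriction on the law of $y$ given $x$. Define the wedge
$$W(\theta)=\{(x,y): I(y\le x^T\theta)\ne I(y\le x^T\beta^*)\}.$$
For any $\beta^*$,
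$$D(\theta)\le D(\beta^*)+P\{W(\theta)\}.\tag{1}$$
Equality holds if $D(\beta^*)=0$, because the two events defining the wedge are nested given $x$.

Suppose that $D(\beta^*)=0$ and $\|\beta^*\|_0\le s$. A sparse version of the deepest regression [6,7] minimizes
$$\sup_{\|v\|_0\le 2s}\ \frac1n\sum_{i=1}^n\operatorname{sign}(x_i^Tv)\{\tau-I(y_i\le x_i^T\theta)\}$$
over $s$-sparse $\theta$. The population criterion equals $D(\theta)$, with the supremum attained at $v=\beta^*-\theta$. Outliers change the criterion by at most $2\varepsilon$. By the Vapnik–Chervonenkis inequality, the minimizer has coverage error at most $4\varepsilon+O_P(\sqrt{s\log(np)/n})$.

The following instance of the classical modulus argument [23] shows that coefficient vectors with coverage error below $\varepsilon/2$ cannot be ruled out.

**Proposition 1.** *Suppose that $D(\beta^*)=0$, $D(\theta)\le\varepsilon/2$ and $P(y=x^T\theta)=0$. There is a law $P'$ with the same covariate distribution such that $P'(y\le x^T\theta\mid x)=\tau$. Moreover, the adversary can make a sample from $P$ coincide with a clean sample from $P'$ with probability at least $1-e^{-\varepsilon n/6}$.*

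### 2.2. Why Rescaling Is Needed

A convex loss of the residual does not reach this benchmark, even with one uncorrupted covariate.

**Proposition 2.** *Let $\varepsilon$ be small, $\tau=1/2$, $x\sim N(0,1)$ and $y=\sigma(x)\zeta$, where $\zeta$ is uniform on $[-1,1]$ and independent of $x$. Let $\sigma(x)=\sigma_0\in(0,\varepsilon^2]$ if $|x|\le\sqrt\varepsilon$, and $\sigma(x)=1$ otherwise. For every nonconstant, even, convex and Lipschitz loss, one can replace $\lfloor\varepsilon n\rfloor$ responses so that, with probability tending to one, every M-estimate $\tilde\beta$ satisfies $\tilde\beta\ge\varepsilon/3$ and $D(\tilde\beta)\ge\sqrt\varepsilon/4$.*

The precise observations in this example have small leverage, so the outliers outweigh them. Our remedy is to divide each residual by the current uncertainty of its fitted value.

Using the full uncertainty over a confidence region would cost a power of the dimension. We therefore maintain a region that is the sum of a low-dimensional ellipsoid and a small ball, and rescale only along the ellipsoid.

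## 3. SReQR and the Sure Screening Property

For a matrix, $\|\cdot\|_1$ is the sum of the absolute entries, $\|\cdot\|_{\rm op}$ is the operator norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Put
$$\Xi_m=\{z:\|z\|_2\le1,\ \|z\|_1\le\sqrt m\},\qquad \mathcal Z_m=\{Z\succeq0:\operatorname{tr}Z\le1,\ \|Z\|_1\le m\}.$$
The set $\Xi_m$ contains all $m$-sparse unit vectors, and $z\in\Xi_m$ implies $zz^T\in\mathcal Z_m$.

### 3.1. The Algorithm

The inputs are $\tau$, $\varepsilon$ and the quantities $s,K,\hat\Sigma,R,\delta$ in Conditions (A1)–(A4) below. Let $C_1$ be a large integer depending only on $K$. Set
$$\ell=\log(1/\varepsilon),\quad L=1+\lceil\log_2(R/\delta)\rceil,\quad H=\lceil C_1\ell\rceil,\quad \eta=\frac1{C_1H^3},$$
$$m=9sLH^6,\qquad \bar m=C_1^2H^5m,\qquad k=2\bar m .$$
The ramp $F(r)=\min\{1,\max\{0,\tfrac12-\tfrac r{2\eta}\}\}$ is a smoothed version of $I(r\le0)$.

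**Step 0 (covariate weights).** Write $P_wf=n^{-1}\sum_iw_if(x_i,y_i)$. Find $w\in[0,1]^n$ such that
$$\sum_i(1-w_i)\le\varepsilon n,\qquad \sup_{Z\in\mathcal Z_m}\langle P_wxx^T-\hat\Sigma,Z\rangle\le3K\varepsilon\ell.\tag{2}$$
If only responses can be corrupted, take $w_i=1$.

The algorithm maintains:

- a radius $\rho$ and a working set $J$;
- a vector $\theta_0$ and a matrix $B$ with orthonormal columns, all supported on $J$;
- an ellipsoid $E=\{c+Av:\|v\|_2\le1\}$, whose dimension is the number of columns of $B$.

Its confidence region is
$$\Theta=\theta_0+BE+\rho\,\Xi_m .$$
Initially $\rho=R$, $J=\emptyset$, $\theta_0=0$, and $B$ has no columns.

**Step 1 (rescaled fit).** Put $N(x)=\max\{\|A^TB^Tx\|_2,H\rho\}$. Find $\hat\theta=\theta_0+B(c+A\hat v)+\rho\hat z$, with $\|\hat v\|_2\le1$ and $\hat z\in\Xi_m$, whose rescaled residuals $r=(y-x^T\hat\theta)/N(x)$ satisfy
$$\sup_{\theta\in\Theta}P_w\Big[\{\tau-F(r)\}\frac{x^T(\theta-\hat\theta)}{N(x)}\Big]\le\varepsilon.\tag{3}$$
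This is approximate first-order optimality for the convex loss with derivative $\tau-F$.

**Step 2 (stopping rule).** Put $\pi=\min\{F(r),1-F(r)\}$ and $\mu=P_w\pi$. If $\mu\le\varepsilon/\eta$, set all but the $\bar m$ largest entries of $\hat z$ in absolute value to zero. Return the corresponding vector $\hat\beta$ and $\widehat{\mathcal M}=\{j:\hat\beta_j\neq0\}$.

Otherwise, split the rows into $\{N(x_i)>H\rho\}$ and $\{N(x_i)=H\rho\}$, and take the group with the larger total weight $w_i\pi_i$. Let $\nu$ be the probability vector proportional to $w_i\pi_i$ on that group, and write $\nu f=\sum_{\nu_i>0}\nu_if(x_i,y_i)$. Go to Step 3 for the first group and to Step 4 for the second.

**Step 3 (shrink the ellipsoid).** Let $u=A^TB^Tx/N(x)$ and $G=\nu(uu^T)$. Update
$$c\leftarrow c+A(I+G)^{-1}G\hat v,\qquad A\leftarrow\Big(1+\frac1{4H}\Big)^{1/2}A(I+G)^{-1/2}.$$
Return to Step 1.

**Step 4 (screen and shrink the ball).** Let $M=\nu(xx^T)$. Regress each covariate on $B^Tx$ and $y-x^T\theta_0$ by $\nu$-weighted least squares. Let $\tilde M$ be the $\nu$-weighted Gram matrix of the residuals, and define
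$$\mathcal Z'=\{Z\in\mathcal Z_m:\|Z_{J^cJ^c}\|_1\le s,\ \langle\tilde M,Z\rangle\le1/H\}.$$
Find $\lambda\in[0,1]^{J^c}$ such that
$$\sum_j\lambda_j\le4sH^6,\qquad \max_{Z\in\mathcal Z'}\sum_{j\notin J}(1-\lambda_j)Z_{jj}\le\frac{4K}H.\tag{4}$$
Add $\{j:\lambda_j\ge1/2\}$ to $J$.

Let $\theta'$ minimize $\nu(y-x^T\theta)^2$ among vectors supported on the new $J$. Let the columns of the new $B$ be orthonormal eigenvectors of $M_{JJ}$ spanning its eigenspaces with eigenvalues below $1/(2K)$. Set
$$\theta_0=(I-BB^T)\theta',\qquad c=0,\qquad A=2RI,\qquad \rho\leftarrow\rho/2 .$$
Return to Step 1.

The algorithm returns zero if a subproblem is infeasible or if it has not stopped after $16HL^2$ passes.

Problems (2)–(4) are convex and have polynomial size. The proof shows that their accuracy requirements can be met with slack, so approximate solvers [21] suffice. Counting linear algebra in real arithmetic, the running time is polynomial in the input size, $L$ and $1/\varepsilon$.

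### 3.2. Sure Screening Property

Fix $K\ge1$ and $0<\varepsilon\le1/(3K)$. We use the following conditions.

**(A1)** There is $\beta^*$ with $\|\beta^*\|_0\le s$ and $D(\beta^*)\le\varepsilon$. Its support is denoted by $\mathcal M^*$.

**(A2)** For every unit vector $v$, $\mathbb E\exp\{(x^Tv)^2/K\}\le2$. For every $Z\succeq0$ with $\operatorname{tr}Z=1$,
$$P(x^TZx\le1/K)\le K\exp\{-1/(K\|Z\|_{\rm op})\}.$$

**(A3)** Either only responses are corrupted, or we are given $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_{\rm op}\le K\varepsilon\ell$, where $\Sigma=\mathbb Exx^T$.

**(A4)** For known $0<\delta\le R$, we have $\|\beta^*\|_2\le R$ and $P(|y-x^T\beta^*|\le\delta)\le\varepsilon$.

Condition (A1) allows the linear quantile model to be slightly misspecified.

Condition (A2) holds for well-conditioned linear images of independent, standardized sub-Gaussian variables. This follows from the Hanson–Wright inequality [24], since $\|Z\|_F^2\le\|Z\|_{\rm op}$. An intercept may be added, because it changes $\|Z^{1/2}x\|_2$ by at most $\|Z\|_{\rm op}^{1/2}$. Discrete covariates are allowed.

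Condition (A3) holds if $\Sigma$ is known. For centered Gaussian covariates and $n\ge\mathrm{poly}(p/\varepsilon)$, a suitable $\hat\Sigma$ can be computed from the corrupted sample [25].

Condition (A4) holds for some $R$ and $\delta$ whenever the error has no atom at zero. These constants enter the bounds only through $L$.

**Theorem 1.** *There is a constant $C$, depending only on $K$, with the following property. Suppose that (A1)–(A4) hold and*
$$n\ge C\varepsilon^{-2}\log(np)\,\min\{s^2L^2\ell^{22},\ p\,\ell\},\qquad n\ge2.\tag{5}$$
*With probability at least $1-1/n$, for every choice of the adversary, SReQR returns $\hat\beta$ with $\|\hat\beta\|_0\le k\le CsL\ell^{11}$ and*
$$D(\hat\beta)\le\bar\varepsilon:=C\varepsilon\log^3(1/\varepsilon).$$

To translate this into screening and estimation, define
$$\gamma_j=\inf\{D(\theta):\|\theta\|_0\le k,\ \theta_j=0\},\qquad \omega(t)=\sup\{\|\theta-\beta^*\|_2:\|\theta\|_0\le k,\ D(\theta)\le t\}.$$
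Thus $\gamma_j$ is the coverage error forced by omitting variable $j$ when the other coefficients are refitted.

**Theorem 2.** *Under the conditions of Theorem 1, the following statements hold.*

*(i) With probability at least $1-1/n$,*
$$\{j:\gamma_j>\bar\varepsilon\}\subset\widehat{\mathcal M},\qquad|\widehat{\mathcal M}|\le k,\qquad\|\hat\beta-\beta^*\|_2\le\omega(\bar\varepsilon).$$
*In particular, $\mathcal M^*\subset\widehat{\mathcal M}$ if $\min_{j\in\mathcal M^*}\gamma_j>\bar\varepsilon$.*

*(ii) Suppose also that $D(\beta^*)=0$ and that $y$ is continuously distributed given $x$. Call $P'$ an alternative if it has the same covariate law and a $k$-sparse linear $\tau$-quantile. Compare corrupted samples from $P$ with clean samples from $P'$.*

- *If $\gamma_j<\varepsilon/2$, there is an alternative with zero $j$-th coefficient against which the two error probabilities of every test sum to at least $1-e^{-\varepsilon n/6}$.*
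- *If $t<\omega(\varepsilon/2)$, there is an alternative such that every estimator has error at least $t/2$, with probability at least $(1-e^{-\varepsilon n/6})/2$, under one of the two laws.*

The optimality in Theorem 2 is up to a logarithmic factor in the *contamination level*. The ratio $\omega(\bar\varepsilon)/\omega(\varepsilon/2)$ depends on $P$. The alternatives may have $k$ rather than $s$ active variables, and other values of $R$ and $\delta$.

### 3.3. The Choice of Parameters

The input $\varepsilon$ only has to bound the outlier fraction and the misspecification from above, and to satisfy (5). Suppose that $\log p=O(n^\alpha)$, $s=O(n^{\alpha'})$ and $L=O(\log n)$. Then $\varepsilon=n^{-\alpha''}$ is admissible for large $n$ whenever $\alpha''>0$ and $\alpha+2\alpha'+2\alpha''<1$.

Statistical query lower bounds [13] indicate that efficient algorithms need about $s^2$ observations even when $\Sigma=I$. They also indicate that error $o(\sqrt\varepsilon)$ needs about $s^4$ observations when $\Sigma$ is unknown. This supports both the factor $s^2$ in (5) and Condition (A3).

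## 4. Examples

### 4.1. Location–Scale Models

Consider $y=x^T\beta^*+\sigma(x)\zeta$, where $\zeta$ is independent of $x$ and $\sigma(\cdot)>0$ is arbitrary and unknown. This includes the asymmetric normal model of [5] with any scale function. In that model, the $\tau_0$-expectile is the quantile at level $\sqrt{\tau_0}/(\sqrt{\tau_0}+\sqrt{1-\tau_0})$.

**Corollary 1.** *Assume the conditions of Theorem 1. Suppose that $P(\zeta\le0)=\tau$, that $\zeta$ has density at least $f_0$ on $[-1,1]$, and that $P(|x^Tv|\le t)\le Kt$ for all unit $v$ and $t>0$. Let $\sigma_{(a)}$ be the $a$-quantile of $\sigma(x)$. With probability at least $1-1/n$,*
$$\|\hat\beta-\beta^*\|_2\le\frac{4K\bar\varepsilon}{f_0}\ \inf_{2\bar\varepsilon/f_0<a<1}\frac{\sigma_{(a)}}{a^2},$$
*and $\widehat{\mathcal M}$ contains every variable whose coefficient exceeds this bound in absolute value.*

A fraction of order $\bar\varepsilon$ of precise observations is therefore enough, wherever those observations lie. In the example of Proposition 2, taking $a=\sqrt\varepsilon/2$ gives error $O(\sigma_0\ell^3)$ for large $n$. The convex M-estimators there have error at least $\varepsilon/3$, however small $\sigma_0$ is.

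### 4.2. Classification

Let the observations be pairs $(x,\tilde y)$ with $\tilde y\in\{-1,1\}$, of which $\varepsilon n$ may be replaced. Put $\operatorname{err}(\theta)=P\{\tilde y\ne\operatorname{sgn}(x^T\theta)\}$, with $\operatorname{sgn}(0)=1$.

**Corollary 2.** *Assume (A2), (A3) and (5). Suppose that an $s$-sparse $\beta^*$ satisfies $\operatorname{err}(\beta^*)\le\varepsilon$, $\|\beta^*\|_2\le R$ and $P(|x^T\beta^*|\le\delta)\le\varepsilon$. A polynomial-time algorithm returns, with probability at least $1-1/n$, a $k$-sparse $\hat\beta$ with $\operatorname{err}(\hat\beta)\le2\bar\varepsilon$.*

For the uniform distribution on the hypercube with an intercept, (A2) holds and $\Sigma=I$. Every halfspace on $s$ binary variables has a representation with margin one and weights at most $2^{O(s\log(2s))}$ [26]. One can thus take $L=O(s\log(2s))$, and no margin assumption remains.

## 5. Conclusions

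Under (A1)–(A4), a polynomial-time method attains the contamination error of regression depth up to a factor $\log^3(1/\varepsilon)$, whatever the form of the heteroscedasticity. It also performs joint screening with a sample size logarithmic in $p$.

The result is theoretical. The constants and logarithmic powers are not optimized, and we report no numerical study. For homoscedastic Gaussian errors, specialized methods [11] have smaller logarithmic factors. Finding the smallest power of the logarithm, and treating heavy-tailed covariates, are open problems.

## Appendix A

**Proof of Proposition 1.** Put $y'=2x^T\theta-y$ on $W(\theta)$ and $y'=y$ elsewhere. Almost surely, $I(y'\le x^T\theta)=I(y\le x^T\beta^*)$. Hence the law $P'$ of $(x,y')$ has the required quantile.

By the equality case of (1), the number of rows in $W(\theta)$ is binomial with mean at most $\varepsilon n/2$. It exceeds $\varepsilon n$ with probability at most $e^{-\varepsilon n/6}$. Otherwise the adversary can reflect all of these rows. □

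**Proof of Proposition 2.** Let $\psi$ be the derivative of the loss, scaled so that $\sup\psi=1$. Since $\psi$ is odd almost everywhere, $|\mathbb E\psi(t-\sigma\zeta)|\le\min\{1,|t|/\sigma\}$.

Replace the first $\lfloor\varepsilon n\rfloor$ responses by $\Lambda x_i$. At $\theta_1=\varepsilon/3$, the derivative of the empirical loss converges to
$$(1-\varepsilon)\,\mathbb E\{x\psi(x\theta_1-y)\}-\varepsilon\,\mathbb E\{|x|\psi((\Lambda-\theta_1)|x|)\}.$$
The first term is at most $\mathbb E|x|I(|x|\le\sqrt\varepsilon)+\theta_1\le0.74\varepsilon$. The subtracted term tends to $\varepsilon\sqrt{2/\pi}>0.79\varepsilon$ as $\Lambda\to\infty$.

For large $\Lambda$, convexity therefore gives $\tilde\beta\ge\varepsilon/3$ with probability tending to one. In that case $D(\tilde\beta)\ge\frac12P(3\varepsilon\le|x|\le\sqrt\varepsilon)\ge\sqrt\varepsilon/4$. □

We prove Theorem 1 through five lemmas. In the lemmas, $C$ depends only on $K$ and **not** on $C_1$. Let $P_n^\circ$ be the clean empirical law, and define
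$$b=I(y\le x^T\beta^*),\qquad \psi=\mathbb E(b\mid x)-b,\qquad e=\tau-\mathbb E(b\mid x).$$
Thus $\tau-b=\psi+e$ and $\mathbb E|e|\le\varepsilon$. For a matrix $T$, put $g_T(x)=1/\max\{1,\|T^Tx\|_2\}$.

**Lemma A1.** *Under the conditions of Theorem 1, the following hold with probability at least $1-1/n$.*

*(a) For all $Z\in\mathcal Z_{\bar m}$, $|P_n^\circ x^TZx-\langle\Sigma,Z\rangle|\le\varepsilon$ and $P_n^\circ(x^TZx-2K\ell)_+\le2\varepsilon$.*

*(b) For all $Z\in\mathcal Z_{\bar m}$ with $\operatorname{tr}Z=1$ and $\|Z\|_{\rm op}\le1/H$, $P_n^\circ(1/K-x^TZx)_+\le2\varepsilon$.*

*(c) For all $T\in\mathbb R^{p\times H}$ with at most $m$ nonzero rows and all $z\in\Xi_m$,*
$$\|P_n^\circ(\psi g_TT^Tx)\|_2\le\varepsilon,\qquad|P_n^\circ(\psi g_Tx^Tz)|\le\varepsilon.$$

*(d) $P_n^\circ|e|\le2\varepsilon$, $P_n^\circ(|y-x^T\beta^*|\le\delta)\le2\varepsilon$, and $P\{W(\theta)\}\le P_n^\circ\{W(\theta)\}+\varepsilon$ for all $k$-sparse $\theta$.*

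**Proof.** Condition (5) makes $n$ larger than any prescribed multiple of $\varepsilon^{-2}\log(np)\min\{\bar m^2,Hp\}$.

*Parts (a) and (b).* Jensen's inequality gives $\mathbb E\exp(x^TZx/K)\le2$. Hence $\mathbb E(x^TZx-2K\ell)_+\le2K\varepsilon^2\le\varepsilon$. For $Z$ as in (b), Condition (A2) gives $\mathbb E(1/K-x^TZx)_+\le \exp(-H/K)\le\varepsilon$.

It remains to bound $\sup_Z|(P_n^\circ-P)\phi(x^TZx)|$ for three 1-Lipschitz functions $\phi$. Let $q=\log(20np)$, and let $S=n^{-1}\sum_i\pm x_i^\circ x_i^{\circ T}$ with independent random signs. By symmetrization and contraction ([27], Theorem 4.12), the $L_q$ norm of this supremum is at most four times that of
$$\sup_{Z\in\mathcal Z_{\bar m}}|\langle S,Z\rangle|\le\min\{\bar m\max_{j,l}|S_{jl}|,\ \|S\|_{\rm op}\}.$$
Bernstein's inequality bounds the $L_q$ norm of the first quantity by $C\bar m\sqrt{q/n}$. With a net of the sphere, it bounds that of the second by $C\sqrt{(p+q)/n}$ when $n\ge p+q$. Markov's inequality finishes these parts.

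*Part (c).* Condition on the clean covariates, assuming (a). The $\psi_i$ are then independent, centered and bounded by one. Put $m'=\min(m,p)$, and fix the row support of $T$ in one of at most $p^{m'}$ ways.

For $\|v\|_2\le1$, round the numbers $g_T(x_i^\circ)$ and $g_T(x_i^\circ)v^TT^Tx_i^\circ$ down to multiples of $1/n$. The rounded values are determined by the signs of $O(n^2)$ polynomials of degree at most four in the at most $2Hm'$ entries of $(T,v)$. A family of $N$ polynomials of bounded degree in $d$ variables has at most $(CN)^d$ sign patterns [28]. So there are at most $\exp\{CHm'\log(np)\}$ rounded vectors in total. Hoeffding's inequality and a union bound give the first claim.

For the second claim, split $z\in\Xi_m$ into blocks of $m'$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most two. Up to a factor four, it is therefore enough to treat a $1/2$-net of the $m'$-sparse unit vectors, taken support by support. This net has at most $(5p)^{m'}$ elements, and each satisfies $P_n^\circ(x^Tz)^2\le K+1$. The same union bound applies. In both claims, rounding contributes at most $C/n$.

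*Part (d).* The first two statements follow from Hoeffding's inequality. The third follows from the Vapnik–Chervonenkis inequality, since the wedges have growth function at most $\exp\{C\min(k,p)\log(np)\}$. □

From now on we work on the event of Lemma A1, and the argument is deterministic. Let $\mathcal O$ be the set of replaced rows. By (a), any numbers $t_i\in[0,1]$ with average at most $2\varepsilon$ satisfy
$$\frac1n\sum_it_i(x_i^{\circ T}z)^2\le C\varepsilon\ell,\qquad z\in\Xi_m.\tag{6}$$

**Lemma A2.** *Problem (2) is feasible. For all $z\in\Xi_m$, the weights of Step 0 satisfy*
$$\frac1n\sum_{i\in\mathcal O}w_i(x_i^Tz)^2\le C\varepsilon\ell,\qquad P_w\{(x^Tz)^2-2K\ell\}_+\le C\varepsilon\ell.\tag{7}$$

**Proof.** By Lemma A1(a), the weights $I(i\notin\mathcal O)$ satisfy (2) with $2K\varepsilon\ell$ on the right. If the covariates are clean, $w_i=1$ satisfies (2) with $\hat\Sigma=\Sigma$.

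For any solution of (2), put $t_i=1-w_iI(i\notin\mathcal O)$. These numbers have average at most $2\varepsilon$, and
$$\frac1n\sum_{i\in\mathcal O}w_i(x_i^Tz)^2=P_w(x^Tz)^2-P_n^\circ(x^Tz)^2+\frac1n\sum_it_i(x_i^{\circ T}z)^2.$$
The first bound follows from (2), (A3), Lemma A1(a) and (6). The second follows from the first and Lemma A1(a). □

Call the state *valid* if, with $t$ the number of completed executions of Step 4, the following conditions hold:

- $t\le L$, $\rho=2^{-t}R$ and $|J|\le8sH^6t$;
- $B$ has fewer than $H$ columns;
- $\beta^*=\theta_0+Ba^*+\rho z^*$, where $\|z^*\|_2\le1$ and $E$ contains the ball of radius $\rho$ around $a^*$.

The initial state is valid. In a valid state, $z^*$ is supported on $J\cup\mathcal M^*$, which has at most $m$ elements. Hence $z^*\in\Xi_m$ and $\beta^*\in\Theta$. Define
$$d(x)=x^T(\beta^*-\hat\theta)/N(x).$$

**Lemma A3.** *Suppose that the state is valid. If the algorithm stops in Step 2, then $\|\hat\beta\|_0\le k$ and $D(\hat\beta)\le C\varepsilon/\eta$. Otherwise,*
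$$\nu_i\le\frac{\eta w_i}{\varepsilon n},\qquad\nu d^2\le C\eta,\qquad\nu(x^Tz)^2\le C\ell\quad(z\in\Xi_m),\tag{8}$$
*and*
$$\nu(x^TZx)\ge\frac1{2K}\quad\text{whenever } Z\in\mathcal Z_{\bar m},\ \operatorname{tr}Z=1,\ \|Z\|_{\rm op}\le\frac1H.\tag{9}$$

**Proof.** *A basic inequality.* Write $a^*=c+Av^*$, $T=BA/(H\rho)$ and $z_0=(z^*-\hat z)/2\in\Xi_m$. Then
$$d=g_T\,(T^Tx)^T(v^*-\hat v)+2g_T\,x^Tz_0/H,\qquad|d|\le2+2|x^Tz_0|/H.\tag{10}$$
Lemma A1(c), with $T$ padded by zero columns, gives $|P_n^\circ(\psi d)|\le4\varepsilon$.

The difference between $P_w\{(\tau-b)d\}$ and $P_n^\circ(\psi d)$ has three sources: the term $P_n^\circ(ed)$, the missing weight on clean rows, and the outliers. Each has total weight at most $2\varepsilon$. Since $|d|\le3+(x^Tz_0)^2/H^2$ and $H^2\ge\ell$, (6) and (7) bound each contribution by $C\varepsilon$.

Thus $|P_w\{(\tau-b)d\}|\le C\varepsilon$. Combining this with (3) at $\theta=\beta^*$ gives
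$$P_w[\{b-F(r)\}d]\le C\varepsilon.$$

Put $q=|b-F(r)|$, so that $q\ge\pi$. We claim that, at every row,
$$\{b-F(r)\}d\ge q|d|-2\eta\pi.$$
If $y$ is infinite, then $q=\pi=0$. Otherwise $b=I(r\le d)$, and there are four cases.

- If $r\ge0$ and $b=1$, then $d\ge0$ and the left side equals $q|d|$.
- If $r<0$ and $b=0$, then $d<0$ and the left side again equals $q|d|$.
- If $r\ge0$ and $b=0$, then $q=\pi$ and the left side is $-\pi d$. When $\pi>0$ we have $d<r<\eta$, so $-d\ge|d|-2\eta$.
- If $r<0$ and $b=1$, then $q=\pi$ and the left side is $\pi d$. When $\pi>0$ we have $d\ge r>-\eta$, so $d\ge|d|-2\eta$.

It follows that
$$P_w(q|d|)\le C\varepsilon+2\eta\mu.\tag{11}$$

*The case $\mu\le\varepsilon/\eta$.* Rows with $|r|\le\eta/2$ have $\pi\ge1/4$, so their $P_w$-mass is at most $4\varepsilon/\eta$. Rows in $W(\hat\theta)$ with $|r|>\eta/2$ have $q\ge1/2$ and $|d|\ge\eta/2$. By (11), their mass is at most $C\varepsilon/\eta$.

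Let $z'$ be the discarded part of $\hat z$. Then $\|z'\|_1\le\sqrt m$ and $\|z'\|_\infty\le\sqrt m/\bar m$, so $z'\in\sqrt{m/\bar m}\;\Xi_{\bar m}$. By Lemma A1(a), all but $2\varepsilon n$ clean rows satisfy
$$\frac{(x^Tz')^2}{H^2}\le\frac{3K\ell m}{\bar mH^2}\le\frac{\eta^2}4.$$
For those rows, truncation changes $r$ by at most $\eta/2$.

The clean weight missing from $P_w$ is at most $2\varepsilon$. Therefore $P_n^\circ\{W(\hat\beta)\}\le C\varepsilon/\eta$. Also, $\|\hat\beta\|_0\le|J|+\bar m\le k$. Lemma A1(d) and (1) give the first assertion.

*The case $\mu>\varepsilon/\eta$.* Now (11) gives $P_w(\pi|d|)\le C\eta\mu$. If $2|x^Tz_0|\le H$, then (10) gives $d^2\le3|d|$. Otherwise, since $H^2\ge16K\ell$,
$$d^2\le36(x^Tz_0)^2/H^2\le72\{(x^Tz_0)^2-2K\ell\}_+/H^2.$$
By (7), $P_w(\pi d^2)\le C\eta\mu+C\varepsilon\le C\eta\mu$.

The chosen group carries at least half of $\mu$, and $\pi\le1/2$. This proves the first two bounds in (8). The third follows from the first and (7).

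Finally, the first bound in (8) gives $\nu(\mathcal O)\le\eta$. With Lemma A1(b), it yields $\nu(x^TZx)\ge(1-\eta)/K-2\eta\ge1/(2K)$. □

**Lemma A4.** *Step 3 preserves validity and multiplies the volume of $E$ by at most $0.81$.*

**Proof.** Let $\|a-a^*\|_2\le\rho$, and write $a=c+Av$ with $\|v\|_2\le1$. Then
$$u^T(v-\hat v)=d+\frac{\rho\,x^Tz}{N(x)},\qquad z=\frac{B(a-a^*)}\rho-z^*+\hat z\in3\,\Xi_m.$$
By (8), for large $C_1$,
$$(v-\hat v)^TG(v-\hat v)\le C\eta+C\ell/H^2\le1/(4H).$$
Put $v_0=(I+G)^{-1}G\hat v$. Completing the square gives
$$(v-v_0)^T(I+G)(v-v_0)\le\|v\|_2^2+(v-\hat v)^TG(v-\hat v)\le1+\frac1{4H}.$$
Thus $a$ belongs to the new ellipsoid.

On the support of $\nu$ we have $\|u\|_2=1$. Hence $\operatorname{tr}G=1$ and $\det(I+G)\ge2$. The volume ratio is at most $(1+1/(4H))^{H/2}/\sqrt2<0.81$. □

**Lemma A5.** *In a valid state, Step 4 is reached only if $\rho\ge\delta$. Problem (4) is then feasible, and the new state is valid.*

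**Proof.** *Small true residuals.* On the support of $\nu$, we have $N(x)=H\rho$ and $|r|\le\eta$. By (8),
$$\nu(y-x^T\beta^*)^2=H^2\rho^2\,\nu(r-d)^2\le CH^2\eta\rho^2\le\rho^2/H.\tag{12}$$
By (8) and Lemma A1(d), clean rows with $|y-x^T\beta^*|>\delta$ have $\nu$-mass at least $1-3\eta\ge1/2$. Thus $\delta^2/2\le\rho^2/H$. This gives $\rho\ge\delta$ and hence $t\le L-1$.

*The true direction is feasible.* The function $\rho x^Tz^*$ differs from a linear combination of $B^Tx$ and $y-x^T\theta_0$ by $y-x^T\beta^*$. So (12) gives $z^{*T}\tilde Mz^*\le1/H$. Also, $z^*_{J^c}=\beta^*_{J^c}/\rho$ is $s$-sparse. Therefore $z^*z^{*T}\in\mathcal Z'$.

*Feasibility of (4).* Fix $Z\in\mathcal Z'$. The matrix $M-\tilde M$ has rank at most $H$. Let $\Pi$ project orthogonally onto the span of the leading $\min(H^2,p)$ eigenvectors of $Z$ and the range of $Z^{1/2}(M-\tilde M)Z^{1/2}$. Its rank is less than $2H^2$.

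The matrix $Z_1=Z^{1/2}(I-\Pi)Z^{1/2}$ satisfies
$$0\preceq Z_1\preceq Z,\qquad\|Z_1\|_{\rm op}\le H^{-2},\qquad\langle M,Z_1\rangle=\langle\tilde M,Z_1\rangle\le1/H.$$
For every unit vector $v$,
$$\|Z^{1/2}v\|_1^2\le\max_{\sigma\in\{-1,1\}^p}\sigma^TZ\sigma\le m.$$
Expanding $\Pi$ in an orthonormal basis therefore gives $\|Z_1\|_1\le2H^2m$.

If $\operatorname{tr}Z_1\ge1/H$, then (9) applies to $Z_1/\operatorname{tr}Z_1$, because $2H^3m\le\bar m$. In either case, we obtain $\operatorname{tr}Z_1\le2K/H$.

Remove from $J^c$ the $4sH^6$ indices with the largest $Z_{jj}$, or all indices if there are fewer. Call the remaining set $U$. Every entry of $Z_{UU}$ has absolute value at most $1/(4sH^6)$, and $\|Z_{UU}\|_1\le s$. Hence
$$\|Z_{UU}\|_{\rm op}\le\|Z_{UU}\|_F\le1/(2H^3).$$
The matrix $(Z-Z_1)_{UU}$ lies between $0$ and $Z_{UU}$ and has rank less than $2H^2$. Consequently,
$$\operatorname{tr}Z_{UU}\le\operatorname{tr}Z_1+1/H\le(2K+1)/H.$$

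For each $Z\in\mathcal Z'$, the indicator of the removed indices thus makes the second sum in (4) at most $(2K+1)/H$. That sum is affine in each of $\lambda$ and $Z$, and both range over compact convex sets. By the minimax theorem, a single $\lambda$ achieves this bound for all $Z$. Hence (4) is feasible with slack.

*The new state.* Let $J'$ be the enlarged set. It has at most $8sH^6$ new elements, so $|J'|\le m$. Applying (4) to $z^*z^{*T}$ gives
$$\|\beta^*_{J'^c}\|_2^2\le8K\rho^2/H.$$
Let $\beta'$ be the restriction of $\beta^*$ to $J'$. By (8) and (12), $\nu(y-x^T\beta')^2\le C\ell\rho^2/H$. The least squares property of $\theta'$ then gives
$$(\theta'-\beta')^TM(\theta'-\beta')\le C\ell\rho^2/H.$$

The new matrix $B'$ has fewer than $H$ columns. Otherwise, the projection onto $H$ of them, divided by $H$, would belong to $\mathcal Z_m$ and contradict (9).

On the orthogonal complement of these columns in $\mathbb R^{J'}$, the eigenvalues of $M_{J'J'}$ are at least $1/(2K)$. With $a^*=B'^T\beta^*$ and the new $\theta_0$,
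$$\|\beta^*-\theta_0-B'a^*\|_2^2=\|(I-B'B'^T)(\beta'-\theta')\|_2^2+\|\beta^*_{J'^c}\|_2^2\le\frac{C\ell\rho^2}H\le\frac{\rho^2}4$$
for large $C_1$. Since $\|a^*\|_2\le R$, the new ellipsoid contains the ball of radius $\rho/2$ around $a^*$. □

**Proof of Theorem 1.** Fix $C_1$ large enough for the preceding lemmas. By Lemmas A4 and A5, every state is valid and Step 4 is executed at most $L$ times.

For each value of $\rho$, the ellipsoid starts as a ball of radius $2R$ in fewer than $H$ dimensions. It always contains a ball of radius $\rho\ge2^{-L}R$. By Lemma A4, Step 3 is executed at most $H(L+1)/\log_2(1/0.81)\le7HL$ times for that value of $\rho$.

The algorithm therefore stops in Step 2 within $(L+1)(7HL+1)\le16HL^2$ passes. Lemma A3 gives $\|\hat\beta\|_0\le k$ and $D(\hat\beta)\le CC_1H^3\varepsilon$. This is the claimed bound. □

**Proof of Theorem 2.** Part (i) follows from Theorem 1 and the definitions of $\gamma_j$ and $\omega$.

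For part (ii), choose a $k$-sparse $\theta$ with $D(\theta)\le\varepsilon/2$ and with $\theta_j=0$ or $\|\theta-\beta^*\|_2>t$, respectively. Apply Proposition 1. When the two samples coincide, a test is wrong for one of the two laws. Likewise, an estimate is at distance at least $t/2$ from one of $\beta^*$ and $\theta$. □

**Proof of Corollary 1.** For $\Delta\ne0$,
$$D(\beta^*+\Delta)\ge f_0\,\mathbb E\min\{1,|x^T\Delta|/\sigma(x)\}.$$
With probability at least $a/2$, both $\sigma(x)\le\sigma_{(a)}$ and $|x^T\Delta|\ge a\|\Delta\|_2/(2K)$ hold. Therefore
$$D(\beta^*+\Delta)\ge\frac{f_0a}2\min\Big\{1,\frac{a\|\Delta\|_2}{2K\sigma_{(a)}}\Big\}.$$
If $f_0a/2>\bar\varepsilon$, Theorem 1 gives the stated bound. An omitted variable $j$ satisfies $|\beta_j^*|\le\|\hat\beta-\beta^*\|_2$, which proves the screening claim. □

**Proof of Corollary 2.** For each row, toss an independent fair coin and set $y=0$ or $y=\tilde y\cdot\infty$ accordingly. For $\tau=1/2$,
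$$D(\theta)=\tfrac12\,\mathbb E\big|I(x^T\theta\ge0)-P(\tilde y=1\mid x)\big|=\tfrac12\operatorname{err}(\theta).$$
Conditions (A1) and (A4) hold for the new pairs, and at most $\varepsilon n$ of them are corrupted. Rows with infinite responses contribute linear terms to the convex problem in Step 1, and they have $\pi_i=0$. The result follows from Theorem 1. □
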